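\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\hI}{\widehat I}

\title{Minimum Limiting Width of Confidence Intervals of the Mean\\ When Simulation Inputs Can Be Chosen}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study confidence intervals (CIs) of level $1-\delta$ for the mean output of a simulator, given a cost budget $k\log(1/\delta)$. For i.i.d.\ samples, Deep, Bassamboo and Juneja showed that intervals based on Kullback--Leibler (KL) divergences have the smallest limiting width as $\delta\to0$. We determine how far their bound can be beaten by a policy that chooses the simulator's random inputs, while keeping coverage for every simulator. We give a formula $W(k)$ for the minimum limiting width in any convex, weakly compact family of output laws on which the mean is continuous. This includes bounded support and a known moment bound. The lower bound is non-asymptotic and holds for all adaptive policies. A single policy attains it in the limit at every simulator with square-integrable cost. When the input determines an output $X\in[0,1]$, the width has order $1/k$ in place of $1/\sqrt k$. For a fair coin with unit costs and $k\ge1/\log2$, it is exactly the square of the i.i.d.\ width. For outputs in $[0,1]$ determined by the input, the best limiting lower confidence bound is $\E[Xe^{-c/k}]$, where $c$ is the cost of a run. Thus the whole cost distribution matters, whereas only its mean matters under i.i.d.\ sampling.
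\end{abstract}

\section{INTRODUCTION AND MAIN CONTRIBUTION}

How narrow can a confidence interval (CI) for a mean be, if it must cover with probability at least $1-\delta$? Deep, Bassamboo and Juneja \cite{DBJ} answered this question asymptotically. Let the samples be i.i.d.\ from a law $\nu$ in a known family $\mathbf P$, let a sample cost $\bar c$ on average, and let the budget be $k\log(1/\delta)$. For the three families they consider, the minimum limiting width among policies whose endpoints converge is
\begin{equation}\label{eq:iid}
W_{\rm iid}(k)=\operatorname{diam}\{m(P):P\in\mathbf P,\ KL(\nu,P)\le\bar c/k\},
\end{equation}
where $m(P)$ is the mean of $P$.

This bound is attained, so a narrower limiting interval requires a different way of sampling. Simulation, one of the applications that motivate \cite{DBJ}, offers one. The user supplies the random numbers, and may stratify them, reweight them, or choose them in the light of earlier outputs. \emph{We determine exactly how much all such techniques together can improve on \eqref{eq:iid}.} Coverage must hold for every budget and every simulator with output law in $\mathbf P$, so a policy cannot assume smoothness. Write $C$ for the budget and $\ell=\log(1/\delta)$. The three regimes of \cite{DBJ} take the following form.

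1) \textbf{No learning regime:} If $C/\ell\to0$, choosing the inputs does not help under bounded support or a moment bound. The width is asymptotically at least the length of the range of possible means.

2) \textbf{Sufficient learning regime:} If $C/\ell\to k\in(0,\infty)$, the minimum limiting width is the quantity $W(k)$ in \eqref{eq:W}. This holds for convex, weakly compact families with continuous mean, when the cost is square integrable. The single KL constraint in \eqref{eq:iid} becomes one constraint for each input, which the two endpoints must share.

3) \textbf{Complete learning regime:} Let $C/\ell\to\infty$, and let the input determine an output in $[0,1]$. The width is asymptotically at least $\gamma\ell/C$, for an explicit $\gamma\in[\bar c,2\bar c]$. This constant is attained when the input--output map has bounded variation and the cost is square integrable. For a Bernoulli output with variance $\sigma^2$ and $N$ runs of unit cost, the i.i.d.\ optimum $\sigma\sqrt{8\ell/N}$ becomes $(1+2\sigma)\ell/N$.

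\subsection{Recipe for an optimal policy}

A pilot uses a vanishing share of the budget to propose an interval and a stratified sampling plan. The remaining budget tests that proposal. Coverage rests on the test alone, so a poor pilot can only widen the interval. Our lower bound shows that further rounds of adaptation cannot reduce the limiting width.

\subsection{The role of the sampling cost}

Formula \eqref{eq:iid} depends on the cost only through its mean. This invariance is special to i.i.d.\ sampling. Suppose the input determines an output $X\in[0,1]$ and a square-integrable cost $c$. Then the best limiting lower confidence bound is $\E[Xe^{-c/k}]$. When $X$ and $c$ are independent, as in \cite{DBJ}, this is the mean times the Laplace transform of the cost.

Our contributions are these.
\begin{itemize}
\item We prove one non-asymptotic lower bound that covers all three regimes and all adaptive policies. It does not assume that the endpoints converge (Theorem~\ref{thm:lower}).
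\item We construct policies that attain the bound, under the conditions above, without knowing the simulator (Theorems~\ref{thm:upper} and~\ref{thm:complete}).
\item We evaluate the gain when the input determines the output. Under bounded support the width has order $1/k$. Under a $p$-th moment bound that holds strictly, it has order $k^{-(1-1/p)}$ (Theorem~\ref{thm:explicit}). We also solve the one-sided problem (Theorem~\ref{thm:one}).
\end{itemize}

\section{LITERATURE REVIEW}

Shekhar and Ramdas \cite{SR} gave distribution-dependent lower bounds on CI width, and \cite{DBJ} found the sharp limit. For bounded data, Ming et al.\ \cite{Ming} prove sharp bounds for all valid intervals in the moderate and large deviation regimes, and show that Gaffke's interval attains them. These optimality results do not let the policy choose its inputs.

Variance reduction by choice of inputs goes back at least to Neyman \cite{Neyman}. Kunsch and Rudolf \cite{KR} find worst-case orders of the integration error at a given confidence over smoothness classes. CIs that are valid without smoothness have been built for stratified sampling \cite{SSS}, for weighted sampling with control variates \cite{audit}, and for randomized quasi-Monte Carlo \cite{Jain}. Our policy in Section~\ref{sec:complete} also uses betting \cite{WR} with weights and a control variate. What is new there is the sampling density that gives the optimal constant.

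Two earlier ideas are especially close. The first comes from auditing. If $N$ items are drawn in proportion to their book values and no error is found, then $\delta^{1/N}$ times the book total is a lower confidence bound \cite{Stringer}. This corresponds to the unit-cost case of our formula $\E[Xe^{-c/k}]$, with the simulator guessed correctly in advance. The second is the game between a design and an alternative in sequential experimentation \cite{Chernoff,GK}. For testing a half-space with finitely many parametric arms, Juneja and Krishnasamy \cite{JK} show that the hardest alternative equalizes the KL divergences of the arms. Theorem~\ref{thm:one} extends this principle to a continuum of inputs with costs. A two-sided interval needs more, because one design must serve both endpoints. We know of no earlier determination of the minimum limiting width in our setting.

Section~\ref{sec:setup} defines the model. Sections~\ref{sec:lower} and~\ref{sec:upper} give the lower bound and the matching policy. Section~\ref{sec:det} evaluates the width for deterministic simulators, Section~\ref{sec:one} treats one-sided CIs, and Section~\ref{sec:coin} works out an example. The proofs are in the supplementary material.

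\section{SETUP AND NOTATION}\label{sec:setup}

We write $Pg=\int g\,dP$, and $\Delta_x$ for the point mass at $x$. A family $\mathbf P$ of laws on $\mathbb R$ is \textbf{regular} if it is convex and weakly compact, and the mean $m$ is finite and weakly continuous on it. Three examples are the family $\mathbf B$ of laws on $[0,1]$, the Bernoulli family of laws on $\{0,1\}$, and
\[
\mathbf H=\Big\{P:\int|x|^p\,dP\le\Gamma\Big\},\qquad p>1.
\]
For $\mathbf H$, regularity follows from Markov's inequality, Fatou's lemma and uniform integrability.

Inputs lie in $[0,1)$. A vector or sequence of uniform random numbers can be coded as one such input by interleaving digits.

\begin{definition}
A \textbf{simulator} consists of a Markov kernel $\kappa=(\kappa_u)$ from $[0,1)$ to $\mathbb R$ and a Borel cost function $c>0$ with $\bar c=\int c(u)\,du<\infty$. A run at input $u$ costs $c(u)$ and returns a fresh draw from $\kappa_u$. The simulator is \textbf{deterministic} if $\kappa_u=\Delta_{f(u)}$ for a Borel function $f$.
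\end{definition}

The kernel represents any randomness that the user does not control. Let $\cK$ be the set of kernels $Q$ whose output law $\bar Q=\int Q_u\,du$ lies in $\mathbf P$, and put $m(Q)=m(\bar Q)$. The true kernel $\kappa\in\cK$ has output law $\nu$ and mean $\mu$. In expressions such as $\E[Xe^{-c/k}]$, the pair $(X,c)$ is the output and cost of a run at a uniform input.

\subsection{The policy space}

A policy knows $\mathbf P$, $C$ and $\delta$. It chooses inputs $u_1,u_2,\dots$ sequentially, using past outputs, past costs and independent randomization. A run that would take the total cost above $C$ returns nothing and ends the sampling. After an almost surely finite number $\tau$ of completed runs, the policy reports a closed interval $\hI$, of width $|\hI|$. It is \textbf{valid} if $\Prob(\mu\in\hI)\ge1-\delta$ for every simulator with kernel in $\cK$.

\medskip\noindent\textbf{Width function.} For $Q\in\cK$ let $d_Q(u)=KL(\kappa_u,Q_u)$. Given $k>0$ and $\theta\in(0,1)$, call a pair $(L,R)\in\cK^2$ \emph{$\theta$-admissible} if
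\begin{equation}\label{eq:adm}
\theta\,d_L(u)+(1-\theta)\,d_R(u)\le c(u)/k\qquad\text{for almost every }u.
\end{equation}
Define
\begin{equation}\label{eq:W}
V_\theta(k)=\sup\{m(R)-m(L):(L,R)\text{ is $\theta$-admissible}\},\qquad
W(k)=\inf_{0<\theta<1}V_\theta(k).
\end{equation}

\section{LOWER BOUND ON THE WIDTH IN ALL REGIMES}\label{sec:lower}

To exclude the mean of an alternative $Q$, a valid policy needs $\sum_i d_Q(u_i)$ to be about $\ell$ or more. For a $\theta$-admissible pair, the weighted average of these sums for $L$ and $R$ is at most $C/k$, wherever the inputs are placed. With $k=C/\ell$, the policy therefore cannot exclude both with evidence to spare. It might still exclude one of them. We overcome this by mixing pairs that belong to different values of $\theta$. A minimax argument gives, for each realized design, a mixed pair of which neither member can be excluded.

\begin{theorem}\label{thm:lower}
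For every $\epsilon\in(0,1)$ there are $A,a>0$, depending only on $\epsilon$, with the following property. For every regular family, simulator, budget $C$, level $\delta$ and valid policy,
\[
\Prob\big(|\hI|<(1-\epsilon)\,W(C/\ell)\big)\le A\delta^{a}.
\]
Coverage is needed only for simulators with the true cost function. If the true simulator is deterministic and $\mathbf P$ is $\mathbf B$ or the Bernoulli family, coverage is needed only for the deterministic ones among these.
\end{theorem}

The bound thus applies even to a policy that knows the costs and is tailored to the true simulator. The next result locates $W$.

\begin{proposition}\label{prop:basic}
For a regular family, $W$ is continuous and nonincreasing on $(0,\infty)$. Moreover:

a) $W(k)\le W_{\rm iid}(k)$, with equality if $\kappa_u$ and $c(u)$ do not depend on $u$.

b) For $\mathbf P=\mathbf B$, we have $W(k)\ge\alpha_k$, where $\alpha_k=1-\E e^{-c/k}$.

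c) For $\mathbf P=\mathbf H$, we have $W(k)\ge2\alpha_k^{1-1/p}\beta_k^{1/p}$, where $\beta_k=\Gamma-\E[|X|^pe^{-c/k}]$.
\end{proposition}

By (a), Theorem~\ref{thm:lower} contains a finite-sample version of the fixed-sample-size bound of \cite{DBJ} for regular families. As $k\to0$, the bounds in (b) and (c) tend to $1$ and $2\Gamma^{1/p}$. These are the lengths of the ranges of possible means, which gives the no learning regime.

\section{ASYMPTOTIC OPTIMALITY: DESCRIPTION OF METHOD $\pi^*$}\label{sec:upper}

Let $\mathcal G$ be the countable class of positive, continuous, piecewise linear functions on $\mathbb R$ that have finitely many rational knots, take rational values there, and are constant beyond them. For a dyadic interval $J$, let $Q_J$ and $c_J$ denote the averages of $Q_u$ and $c(u)$ over $J$.

\medskip\noindent\textbf{Plans.} A \emph{plan} is a finite list $(J_i,r_i,g_i,g_i')_{i\le n}$ together with two rationals $b,b'$. Each $J_i$ is a dyadic interval, each $r_i$ is a positive rational, and $g_i,g_i'\in\mathcal G$. Put
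\[
F(Q)=\sum_i r_i(Q_{J_i}g_i-1),\qquad F'(Q)=\sum_i r_i(Q_{J_i}g_i'-1).
\]
The plan's \emph{proposal} $I$ is the smallest closed interval containing
\[
\{m(Q):Q\in\cK,\ F(Q)\ge b,\ F'(Q)\ge b'\}.
\]
To \emph{execute} the plan, make $\lfloor r_i\ell\rfloor$ runs at independent uniform inputs in $J_i$, for each $i$. Let $T$ and $T'$ be the totals of $\log g_i(X)$ and $\log g_i'(X)$ over all these runs. The plan \emph{passes} if all runs are completed and
\[
T\ge(1+b)\ell+n,\qquad T'\ge(1+b')\ell+n.
\]
Its behaviour is governed by three numbers:
\[
s=\sum_i r_i\,\kappa_{J_i}\log g_i,\qquad s'=\sum_i r_i\,\kappa_{J_i}\log g_i',\qquad s''=\sum_i r_i\,c_{J_i}.
\]
We call it \emph{feasible} if $s>1+b$, $s'>1+b'$ and $s''<k$.

\medskip\noindent\textbf{The policy.} Enumerate the plans. The \emph{height} of a plan is the largest of its index, $n$, and all the numbers $r_i$, $1/|J_i|$, $\|\log g_i\|_\infty$ and $\|\log g_i'\|_\infty$. Let $M=\max\{2,\lceil\log\ell\rceil\}$.
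\begin{enumerate}
\item For each plan of height at most $M$, make $\lceil\sqrt\ell\rceil$ runs at uniform inputs in each $J_i$. Form the empirical versions $\hat s,\hat s',\hat s''$ of $s,s',s''$.
\item Keep the plans with $\hat s\ge1+b+3/M$, $\hat s'\ge1+b'+3/M$ and $\hat s''\le C/\ell-3/M$. Using fresh runs, execute a kept plan with the shortest proposal.
\item If that plan passes, report its proposal. In every other case report $\mathbb R$.
\end{enumerate}

\begin{theorem}\label{thm:upper}
Let $\mathbf P$ be regular. Then:

a) $\pi^*$ is valid for every $C$ and $\delta$.

b) If $\delta\to0$ and $C/\ell\to k\in(0,\infty)$, then $|\hI|\overset{p}{\to}W(k)$ at every simulator with $\E c^2<\infty$.
\end{theorem}

Theorems~\ref{thm:lower} and~\ref{thm:upper} identify $W(k)$ as the minimum limiting width. The convergence is pointwise in the simulator, and we claim neither a rate nor computational efficiency for $\pi^*$.

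\section{DETERMINISTIC SIMULATORS}\label{sec:det}

When the user controls all the randomness, $d_Q(u)=-\log Q_u(\{f(u)\})$. An alternative then pays a price that is linear, to first order, in the mass it moves. Under i.i.d.\ sampling, a small reweighting of $\nu$ has only a quadratic price. This difference is the source of the gain. For outputs in $[0,1]$, define
\[
\phi_\theta(x)=\max\Big\{\frac x\theta,\frac{1-x}{1-\theta}\Big\},\qquad
\gamma=\inf_{0<\theta<1}\E[c\,\phi_\theta(X)].
\]
Since $\phi_\theta\ge1$ and $\phi_{1/2}\le2$, we have $\bar c\le\gamma\le2\bar c$.

\begin{theorem}\label{thm:explicit}
Let the simulator be deterministic.

a) If $\mathbf P$ is $\mathbf B$ or the Bernoulli family, then
\begin{equation}\label{eq:WB}
W(k)=\inf_{0<\theta<1}\E\bigg[\max_{\substack{x,y\ge0\\ \theta x+(1-\theta)y=c/k}}\big\{X(1-e^{-x})+(1-X)(1-e^{-y})\big\}\bigg],
\end{equation}
and $kW(k)\to\gamma$ as $k\to\infty$.

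b) If $\mathbf P=\mathbf H$, then $(k/\bar c)^{1-1/p}\,W(k)\to2(\Gamma-\E|X|^p)^{1/p}$ as $k\to\infty$.
\end{theorem}

For $p\le2$, the truncated mean already achieves order $k^{-(1-1/p)}$ from i.i.d.\ samples \cite{BCL}. So for $p\le2$ and $\E|X|^p<\Gamma$, no choice of inputs improves the order.

The Gaussian family shows the opposite extreme. It is not regular, but $\pi^*$ is still defined for it, and the i.i.d.\ width $2\sqrt{2/k}$ disappears altogether.

\begin{proposition}\label{prop:gauss}
Let $\mathbf P=\{N(q,1):q\in\mathbb R\}$. Then $\pi^*$ is valid. If $\delta\to0$ and $C/\ell\to k\in(0,\infty)$, then $|\hI|\overset p\to0$ at every deterministic simulator with unit costs.
\end{proposition}

\subsection{Complete learning regime}\label{sec:complete}

For $\mathbf P=\mathbf B$ we give an explicit policy $\pi^{\rm c}$, with $M$ as before. Split $[0,1)$ into $n=\lceil C/M\rceil$ equal cells and run one uniform input in each. Let $\hat f$ equal the observed output on each cell. Choose $\theta\in\{1/M,\dots,1-1/M\}$ to minimize the pilot average of $c\,\phi_\theta(X)$. Put $w=\phi_\theta(\hat f)$ and $z=\int w$.

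Next draw i.i.d.\ inputs with density $w/z$ until the budget ends, and let $N$ of these runs be completed. Set
\[
Y_i=\Big(1-\frac1M\Big)\frac{X_i-\hat f(u_i)}{w(u_i)},\qquad
y(q)=\Big(1-\frac1M\Big)\frac{q-\int\hat f}{z}.
\]
Report the set of $q$ such that
\begin{equation}\label{eq:bet}
\theta\Big\{\sum_{i\le N}\log\Big(1+\frac{Y_i}\theta\Big)-\log\frac2\delta\Big\}\le Ny(q)\le(1-\theta)\Big\{\log\frac2\delta-\sum_{i\le N}\log\Big(1-\frac{Y_i}{1-\theta}\Big)\Big\}.
\end{equation}
If the pilot is not completed or $N=0$, report $[0,1]$.

\begin{theorem}\label{thm:complete}
Let $\mathbf P=\mathbf B$. The policy $\pi^{\rm c}$ is valid. Fix a deterministic simulator with $f:[0,1)\to[0,1]$, and let $\delta\to0$ and $C/\ell\to\infty$.

a) Every valid policy satisfies $\Prob\big(|\hI|\ge(1-\epsilon)\gamma\ell/C\big)\to1$ for each $\epsilon>0$.

b) If $f$ has bounded variation and $\E c^2<\infty$, then $\pi^{\rm c}$ satisfies $(C/\ell)\,|\hI|\overset p\to\gamma$.
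\end{theorem}

Part (b) covers inverse transform sampling from any $\nu\in\mathbf B$, since a quantile function is monotone. For a Bernoulli output with unit costs,
\[
\gamma=\inf_\theta\Big\{\frac\mu\theta+\frac{1-\mu}{1-\theta}\Big\}=1+2\sqrt{\mu(1-\mu)}.
\]

\section{ONE-SIDED CI AND THE COST DISTRIBUTION}\label{sec:one}

For intervals $[\widehat\mu_L,\infty)$ there is only one endpoint to serve, and $\theta$ is not needed. Define
\[
\mu_L^\circ(k)=\inf\{m(L):L\in\cK,\ d_L(u)\le c(u)/k\text{ for almost every }u\}.
\]

\begin{theorem}\label{thm:one}
Let $\mathbf P$ be regular, $\delta\to0$ and $C/\ell\to k\in(0,\infty)$.

a) Every valid one-sided policy satisfies $\Prob(\widehat\mu_L>\mu_L^\circ(k)+\epsilon)\to0$ for each $\epsilon>0$. One valid policy satisfies $\widehat\mu_L\overset p\to\mu_L^\circ(k)$ at every simulator with $\E c^2<\infty$.

b) For $\mathbf P=\mathbf B$,
\[
\mu_L^\circ(k)=\int_0^1\min\{m(P):P\in\mathbf B,\ KL(\kappa_u,P)\le c(u)/k\}\,du.
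\]

c) For a deterministic simulator, $\mu_L^\circ(k)=\E[Xe^{-c/k}]$ if $\mathbf P=\mathbf B$, and $\mu_L^\circ(k)=\E[Xe^{-c/k}]-\alpha_k^{1-1/p}\beta_k^{1/p}$ if $\mathbf P=\mathbf H$.
\end{theorem}

The integrand in (b) is the endpoint that \cite{DBJ} would give for the mean of $\kappa_u$ if the entire budget were spent at $u$. The optimal policy attains the average of all these endpoints with one budget.

In (c), let $\mathbf P=\mathbf B$, let $X$ and $c$ be independent, and let $\mu>0$. Then $\mu_L^\circ(k)=\mu\,\E e^{-c/k}$. By uniqueness of Laplace transforms, two cost distributions give the same limit for every $k$ only if they are equal.

\section{A NUMERICAL EXAMPLE}\label{sec:coin}

\begin{proposition}\label{prop:coin}
Consider the Bernoulli family and a deterministic simulator with $\mu=1/2$ and unit costs. Then $W_{\rm iid}(k)=\sqrt{1-e^{-2/k}}$, and
\[
W(k)=\begin{cases}1-e^{-2/k}=W_{\rm iid}(k)^2,&k\ge1/\log2,\\[2pt] 1-\tfrac12e^{-1/k},&k\le1/\log2.\end{cases}
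\]
\end{proposition}

\begin{center}
\begin{tabular}{lcccc}
\toprule
$k$&1&10&100&1000\\
\midrule
$W_{\rm iid}(k)$&0.9299&0.4258&0.1407&0.0447\\
$W(k)$&0.8161&0.1813&0.0198&0.0020\\
\bottomrule
\end{tabular}
\end{center}

By Theorem~\ref{thm:one} for $\mathbf B$ and symmetry, both $[\frac12e^{-1/k},1]$ and $[0,1-\frac12e^{-1/k}]$ are attainable limiting intervals. For $k\le1/\log2$ they have the minimum width, so it is optimal to give up one endpoint entirely. For every $k$, their intersection has width $1-e^{-1/k}<W(k)$. Hence no attainable limiting interval is contained in all the others, in contrast with the i.i.d.\ case.

\section{CONCLUSION AND FUTURE DIRECTIONS}

For regular families and square-integrable costs, control of the inputs lowers the minimum limiting width from $W_{\rm iid}(k)$ to $W(k)$ and no further. For deterministic simulators with bounded output, this changes the order of the width and removes the invariance to the cost distribution. We have not given a formula for general non-convex families. It also remains to find the weakest condition on $f$ under which the constant in Theorem~\ref{thm:complete} is attainable.

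\appendix
\section*{Supplementary Material}

We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever reaches $x$ with probability at most $1/x$.

\section{Proofs of results in Section~\ref{sec:lower}}

Fix $\eta\in(0,1/10)$. For $Q\in\cK$ put $D(Q)=\ell^{-1}\sum_{i\le\tau}d_Q(u_i)$. The first lemma is a change of measure of the usual strong converse type. Its deterministic version uses a random perturbation on small cells, in the manner of Bakhvalov \cite{Bakh}.

\begin{lemma}\label{lem:change}
There is $a=a(\eta)>0$ with the following property. Under either coverage assumption of Theorem~\ref{thm:lower}, if $Q\in\cK$ and $Q_u\ge\eta\kappa_u$ for all $u$, then
\[
\Prob\big(D(Q)\le1-3\eta,\ m(Q)\notin\hI\big)\le2\delta^a.
\]
\end{lemma}

\begin{proof}
Let $Z_i=\log(d\kappa_{u_i}/dQ_{u_i})(X_i)$, so that $Z_i\le\log(1/\eta)$. Given the past and $u_i$, the variable $Z_i$ has mean $d_Q(u_i)$, and $e^{-Z_i}$ has mean at most $1$.

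The ratio $x^2/(e^{-x}-1+x)$ is bounded on $(-\infty,\log(1/\eta)]$. Hence there is $K=K(\eta)\ge1$ such that, on this range and for $0<t\le1$,
\[
e^{tx}-1-tx\le\frac{t^2x^2}{2\eta}\le Kt^2(e^{-x}-1+x).
\]
Take $t=\eta/K$. The conditional mean of $e^{tZ_i}$ is then at most $1+t(1+\eta)d_Q(u_i)$. So $\exp\big(t\sum_i\{Z_i-(1+\eta)d_Q(u_i)\}\big)$ is a supermartingale. Outside an event of probability at most $\delta^{t\eta}$, Ville's inequality gives
\[
\sum_{i\le\tau}Z_i\le(1+\eta)\ell D(Q)+\eta\ell.
\]
When $D(Q)\le1-3\eta$, the right side is at most $(1-\eta)\ell$.

The simulators $(\kappa,c)$ and $(Q,c)$ have the same costs, so the likelihood ratio of the transcript is $\exp(\sum_{i\le\tau}Z_i)$. Coverage at $(Q,c)$ yields
\[
\Prob\Big(\sum_{i\le\tau}Z_i\le(1-\eta)\ell,\ m(Q)\notin\hI\Big)\le e^{(1-\eta)\ell}\delta=\delta^\eta.
\]
This proves the claim with $a=t\eta$.

Now let $\kappa_u=\Delta_{f(u)}$, let $\mathbf P$ be $\mathbf B$ or the Bernoulli family, and assume coverage only for deterministic simulators. Choose a Borel function $G$ such that $G(u,\xi)\sim Q_u$ for uniform $\xi$, and $G(u,\xi)=f(u)$ whenever $\xi\le e^{-d_Q(u)}$. Split $[0,1)$ into $n$ equal cells and attach an independent uniform $\xi_j$ to cell $j$. Put $f_n(u)=G(u,\xi_j)$ on that cell. Almost surely the output law of $f_n$ lies in $\mathbf P$. Its mean $\int f_n$ has expectation $m(Q)$ and variance at most $1/n$.

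Run the policy on $f$ and on $f_n$ with the same randomization. Given this randomization, $f_n$ agrees with $f$ at all the inputs completed under $f$ with probability at least $\prod_ie^{-d_Q(u_i)}=e^{-\ell D(Q)}$. Inputs that share a cell only increase this probability. On this event the two transcripts coincide. By coverage and Chebyshev's inequality, for every $\zeta>0$,
\[
e^{-(1-3\eta)\ell}\,\Prob\big(D(Q)\le1-3\eta,\ \operatorname{dist}(m(Q),\hI)>\zeta\big)\le\delta+\frac1{n\zeta^2}.
\]
Let $n\to\infty$ and then $\zeta\to0$. Since $\hI$ is closed, the probability in the lemma is at most $\delta^{3\eta}$.
\end{proof}

The next lemma provides a bounded number of alternatives that suffice against every design.

\begin{lemma}\label{lem:net}
For each $k>0$ there is a finite set $\mathcal N\subset\cK$, of size bounded in terms of $\eta$ alone, with two properties. First, every $Q\in\mathcal N$ satisfies $Q_u\ge\eta\kappa_u$ for all $u$. Second, for every measure $\rho$ on $[0,1)$ with $\int c\,d\rho\le k$, there are $L,R\in\mathcal N$ with
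\[
\int d_L\,d\rho\le1-3\eta,\qquad\int d_R\,d\rho\le1-3\eta,\qquad m(R)-m(L)\ge(1-6\eta)W(k).
\]
\end{lemma}

\begin{proof}
Fix a finite set $\Theta\subset(0,1)$ that meets every closed subinterval of $[0,1]$ of length $\eta/(1+\eta)$. For each $\theta\in\Theta$ choose a $\theta$-admissible pair with
\[
m(R^\theta)-m(L^\theta)\ge(1-\eta)W(k).
\]
Redefine both kernels to equal $\kappa_u$ on a null set, so that \eqref{eq:adm} holds for every $u$.

Given $\rho$, put $x_\theta=\int d_{L^\theta}\,d\rho$ and $y_\theta=\int d_{R^\theta}\,d\rho$. These are nonnegative and satisfy $\theta x_\theta+(1-\theta)y_\theta\le1$. For any $t\in[0,1]$, pick $\theta\in\Theta$ between $t/(1+\eta)$ and $(t+\eta)/(1+\eta)$. Then $t\le(1+\eta)\theta$ and $1-t\le(1+\eta)(1-\theta)$. Therefore
\[
\max_{t\in[0,1]}\ \min_{\theta\in\Theta}\{tx_\theta+(1-t)y_\theta\}\le1+\eta.
\]
By the minimax theorem for matrix games, some probability vector $(\lambda_\theta)$ satisfies both $\sum\lambda_\theta x_\theta\le1+\eta$ and $\sum\lambda_\theta y_\theta\le1+\eta$.

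Round $(1-4\eta)\lambda_\theta$ down to a multiple $\lambda'_\theta$ of $\eta/|\Theta|$. The total $\Lambda=\sum\lambda'_\theta$ lies in $[1-5\eta,1-4\eta]$. Set
\[
L=\sum_\theta\lambda'_\theta L^\theta+(1-\Lambda)\kappa,\qquad
R=\sum_\theta\lambda'_\theta R^\theta+(1-\Lambda)\kappa.
\]
These kernels lie in $\cK$ and dominate $\eta\kappa$. By convexity of $KL$, both $\int d_L\,d\rho$ and $\int d_R\,d\rho$ are at most $(1-4\eta)(1+\eta)\le1-3\eta$. Also $m(R)-m(L)\ge(1-5\eta)(1-\eta)W(k)$. Let $\mathcal N$ consist of the kernels obtained from all the possible rounded vectors.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:lower}.}
Take $\eta=\epsilon/10$ and $k=C/\ell$. By Lemma~\ref{lem:change}, outside an event of probability at most $2|\mathcal N|\delta^a$, the interval $\hI$ contains $m(Q)$ for every $Q\in\mathcal N$ with $D(Q)\le1-3\eta$. The realized design $\rho=\ell^{-1}\sum_{i\le\tau}\Delta_{u_i}$ satisfies $\int c\,d\rho\le k$. Lemma~\ref{lem:net} then gives $|\hI|\ge(1-6\eta)W(k)$. \hfill$\Box$

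\medskip\noindent\textbf{Proof of Proposition~\ref{prop:basic}.}
Monotonicity is immediate. For $k'>k$, mix a pair that is admissible at $k$ with $(\kappa,\kappa)$, giving the former weight $k/k'$. This shows that $W(k')\ge(k/k')W(k)$, so $W$ is continuous.

(a) Apply Lemma~\ref{lem:net} with $\rho(du)=(k/\bar c)\,du$. Joint convexity gives $KL(\nu,\bar L)\le\int d_L\,du\le\bar c/k$, and likewise for $R$. Thus $W_{\rm iid}(k)\ge(1-6\eta)W(k)$ for every $\eta$. If $\kappa_u$ and $c(u)$ are constant, constant kernels $L,R$ show that $V_\theta(k)\ge W_{\rm iid}(k)$ for every $\theta$.

(b), (c) For any $x$, the kernel $Q_u=e^{-c(u)/k}\kappa_u+(1-e^{-c(u)/k})\Delta_x$ has $d_Q\le c/k$. Two such kernels in $\cK$ form a pair that is admissible for every $\theta$. For $\mathbf B$ take $x=0$ and $x=1$. For $\mathbf H$ take $x=\pm(\beta_k/\alpha_k)^{1/p}$, which makes the $p$-th absolute moment equal to $\Gamma$. \hfill$\Box$

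\section{Proofs of results in Section~\ref{sec:upper}}

\begin{lemma}\label{lem:select}
Let $\mathbf P$ be any family of laws with finite means. Then $\pi^*$ is valid. Suppose that $\delta\to0$, $C/\ell\to k\in(0,\infty)$ and $\E c^2<\infty$. Then, with probability tending to one, any given feasible plan is kept and the executed plan passes. These statements hold for any rule that selects among the kept plans.
\end{lemma}

\begin{proof}
We may imagine that all requested runs are generated, and that only those within the budget are revealed.

For validity, let the kernel be $Q$ and condition on the pilot. If $m(Q)$ lies outside the selected proposal, then $F(Q)<b$ or $F'(Q)<b'$. Suppose the former, the other case being the same. Since $x\le e^{x-1}$ and $Q_{J_i}g_i-1\ge-1$,
\[
\E e^T=\prod_i(Q_{J_i}g_i)^{\lfloor r_i\ell\rfloor}\le e^{\ell F(Q)+n}.
\]
By Markov's inequality the plan passes with probability at most $e^{-\ell}=\delta$.

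Now take the true simulator. At most $M$ plans have height at most $M$. In such a plan, the cost of a uniform input in $J_i$ has mean at most $M\bar c$ and second moment at most $M\E c^2$. Each pilot estimate is therefore unbiased with variance $O(M^5/\sqrt\ell)$. The pilot has expected cost $O(M^3\sqrt\ell)$. Recall that $M=O(\log\ell)$. With probability tending to one, all estimates are within $1/M$ of their targets and the pilot costs at most $\ell/M$.

On this event a given feasible plan is kept once $\delta$ is small. Moreover, every kept plan has
\[
s\ge1+b+2/M,\qquad s'\ge1+b'+2/M,\qquad \ell s''\le C-2\ell/M.
\]
Given the pilot, $T$ has mean at least $\ell s-M^2$ and variance at most $M^4\ell$. The same holds for $T'$ with $s'$. The cost of execution has mean at most $\ell s''$ and variance $O(M^3\ell)$. By Chebyshev's inequality, the plan fails to pass with conditional probability $O(M^6/\ell)$.
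\end{proof}

\begin{lemma}\label{lem:plan}
Let $\mathbf P$ be regular. For every $\theta\in(0,1)$ and $\epsilon>0$, some feasible plan has a proposal of width at most $V_\theta(k)+\epsilon$.
\end{lemma}

\begin{proof}
The Donsker--Varadhan formula states that $KL(P,P')$ is the supremum of $P\varphi-\log P'e^\varphi$ over bounded continuous $\varphi$. It implies
\begin{equation}\label{eq:DV}
KL(P,P')=\sup_{g\in\mathcal G}\{P\log g-P'g+1\}.
\end{equation}
Indeed, one inequality follows from $\log x\le x-1$. For the other, approximate $e^\varphi/P'e^\varphi$ pointwise by members of $\mathcal G$ with uniformly bounded logarithms.

Identify $Q\in\cK$ with the law $du\,Q_u(dx)$ on $[0,1]\times\mathbb R$. Then $\cK$ is convex and weakly compact. The maps $m$ and $Q\mapsto Q_Jg$ are affine and continuous on it, the latter because the first marginal gives no mass to the endpoints of $J$. Hence
\[
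\mathcal S=\{(L,R)\in\cK^2:m(R)-m(L)\ge V_\theta(k)+\epsilon\}
\]
is convex and compact. If it is empty, any feasible plan will do. One example has a single entry with $r_1$ small, $g_1=g_1'=1$ and $b=b'=-2$.

Otherwise take $(L,R)\in\mathcal S$. This pair violates \eqref{eq:adm} on a set of positive measure. By \eqref{eq:DV} and the countability of $\mathcal G$, there are $g,g'\in\mathcal G$ for which the integrable function
\[
u\mapsto\theta(\kappa_u\log g-L_ug+1)+(1-\theta)(\kappa_u\log g'-R_ug'+1)-c(u)/k
\]
is positive on a set of positive measure. Its average over some dyadic interval $J$ is then positive. For fixed $(J,g,g')$, this average is a continuous affine function of $(L,R)$.

By compactness, finitely many such functions $\Phi_1,\dots,\Phi_n$, with data $(J_i,g_i,g_i')$, satisfy $\max_i\Phi_i>0$ on $\mathcal S$. The image of $\mathcal S$ under $(\Phi_1,\dots,\Phi_n)$ is compact, convex and disjoint from $(-\infty,0]^n$. Strict separation gives weights $r_i\ge0$ with $\min_{\mathcal S}\sum r_i\Phi_i>0$. Scale them so that $\sum r_ic_{J_i}=k$. Then for some $\zeta>0$,
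\begin{equation}\label{eq:sep}
\theta\{s-F(L)\}+(1-\theta)\{s'-F'(R)\}\ge1+2\zeta\qquad\text{on }\mathcal S.
\end{equation}
The left side is linear in the weights, with bounded coefficients. We may therefore move the weights to positive rationals with $s''<k$, keeping \eqref{eq:sep} with $\zeta$ in place of $2\zeta$.

Choose rationals $b\in(s-1-\zeta,s-1)$ and $b'\in(s'-1-\zeta,s'-1)$. The resulting plan is feasible. If $F(L)\ge b$ and $F'(R)\ge b'$, then the left side of \eqref{eq:sep} is less than $1+\zeta$, so $(L,R)\notin\mathcal S$. This bounds the width of the proposal.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:upper}.}
Lemma~\ref{lem:select} gives (a). Together with Lemma~\ref{lem:plan}, it gives $\Prob(|\hI|\le W(k)+\epsilon)\to1$ for every $\epsilon>0$. Theorem~\ref{thm:lower} and the continuity of $W$ give the matching lower bound. \hfill$\Box$

\section{Proofs of results in Section~\ref{sec:det}}

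For a deterministic simulator and any $h\ge0$,
\begin{equation}\label{eq:atom}
d_Q(u)\le h\quad\Longleftrightarrow\quad Q_u\ge e^{-h}\Delta_{f(u)}.
\end{equation}

\noindent\textbf{Proof of Theorem~\ref{thm:explicit}.}
(a) By \eqref{eq:atom}, the smallest mean of $L_u$ subject to $d_L(u)\le x$ is $f(u)e^{-x}$. It is attained by putting the free mass at $0$. Likewise, the largest mean of $R_u$ subject to $d_R(u)\le y$ is $1-(1-f(u))e^{-y}$. Their difference is the expression in \eqref{eq:WB}. This expression is strictly concave along the constraint segment, so its maximizer is unique and depends continuously on $(f(u),c(u))$. We may thus optimize separately at each $u$, which proves \eqref{eq:WB}.

The inequality $1-e^{-x}\le x$ gives $kV_\theta(k)\le\E[c\,\phi_\theta(X)]$, so $kW(k)\le\gamma$. Evaluating at the two ends of the segment and using $1-e^{-x}\ge x/(1+x)$ gives
\[
kV_\theta(k)\ge\E\Big[c\,\max\Big\{\frac X{\theta+c/k},\frac{1-X}{1-\theta+c/k}\Big\}\Big].
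\]
Consider any sequence along which $k\to\infty$ and $\theta\to\theta_0\in[0,1]$, and apply Fatou's lemma. If $0<\theta_0<1$, the lower limit is at least $\E[c\,\phi_{\theta_0}(X)]\ge\gamma$. If $\theta_0=0$, it is infinite unless $X=0$ almost surely, and in that case it is at least $\bar c=\gamma$. The case $\theta_0=1$ is symmetric. By compactness of $[0,1]$, $kW(k)\to\gamma$.

(b) Put $\beta=\Gamma-\E|X|^p$. Since $k\alpha_k\to\bar c$ and $\beta_k\to\beta$, Proposition~\ref{prop:basic}(c) gives the lower bound.

For the upper bound, let $(L,R)$ be $\frac12$-admissible. Set $\omega=\E[|X|^p(1-e^{-2c/k})]$, which tends to $0$. For $Q\in\{L,R\}$ let $t_Q=\int(1-e^{-d_Q})\,du$, so that $t_L+t_R\le2\bar c/k$. By \eqref{eq:atom}, $\bar Q$ is obtained from $\nu$ by removing one measure of mass $t_Q$ and adding another of the same mass. The removed measure has $p$-th absolute moment at most $\omega$, because $d_Q\le2c/k$. The added measure therefore has $p$-th absolute moment at most $\beta+\omega$. H\"older's inequality gives
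\[
|m(Q)-\mu|\le t_Q^{1-1/p}\{\omega^{1/p}+(\beta+\omega)^{1/p}\}.
\]
Summing over $Q$ and using concavity, $V_{1/2}(k)\le2(\bar c/k)^{1-1/p}\{\beta^{1/p}+o(1)\}$. \hfill$\Box$

\medskip\noindent\textbf{Proof of Proposition~\ref{prop:gauss}.}
By Lemma~\ref{lem:select}, it suffices to find, for each rational $\epsilon>0$, a feasible plan whose proposal lies in $[\mu-\epsilon,\mu+\epsilon]$. Fix rationals $r\in(0,k/2)$ and $K$ with $r\log K>4$. For a rational $t$, let $g$ equal $1$ up to $t-\epsilon/2$, equal $K$ from $t$ on, and be linear in between.

Approximate $\{f\ge t\}$ by a finite disjoint union $E$ of dyadic intervals $J_i$, so that $|E|\ge\Prob(X\ge t)/2$ and $f\ge t$ on at least half of $E$. Use the entries $(J_i,\,r|J_i|/|E|,\,g,\,1)$ and $b=1$. Then $s\ge(r/2)\log K>1+b$. If $m(Q)\le\mu-\epsilon$, then
\[
F(Q)\le\frac{rK}{|E|}\,\bar Q\big((t-\epsilon/2,\infty)\big)\le2rK\,\frac{\Prob(X\ge t+\epsilon/2)}{\Prob(X\ge t)}.
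\]
This is less than $b$ for large $t$, since $X$ is Gaussian.

Append the mirror-image entries for the lower tail, with the roles of the two functions exchanged and $b'=1$. They leave $s$ and $F$ unchanged and exclude all means of at least $\mu+\epsilon$. Finally, $s''=2r<k$. \hfill$\Box$

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:complete}.}
For validity, take any simulator and condition on the pilot. Extend the second stage to an infinite i.i.d.\ sequence. The $Y_i$ have mean $y(\mu)$. Since $w\ge\hat f/\theta$ and $w\ge(1-\hat f)/(1-\theta)$,
\begin{equation}\label{eq:pos}
1+Y_i/\theta\ge1/M,\qquad1-Y_i/(1-\theta)\ge1/M.
\end{equation}
The running products of $(1+Y_i/\theta)e^{-y(\mu)/\theta}$ and of $(1-Y_i/(1-\theta))e^{y(\mu)/(1-\theta)}$ are thus positive supermartingales. By Ville's inequality, with probability at least $1-\delta$, \eqref{eq:bet} holds at $q=\mu$ for all $N$ simultaneously.

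Part (a) follows from Theorems~\ref{thm:lower} and~\ref{thm:explicit}(a).

For (b), the width of \eqref{eq:bet} is
\begin{equation}\label{eq:width}
|\hI|=\frac z{(1-1/M)N}\Big\{\log\frac2\delta+\sum_{i\le N}\chi(Y_i)\Big\},
\end{equation}
where $\chi(x)=-\theta\log(1+x/\theta)-(1-\theta)\log(1-x/(1-\theta))$. We have $\chi(0)=\chi'(0)=0$, and $0\le\chi''\le2M^3$ on the range allowed by \eqref{eq:pos}. Hence $0\le\chi(Y_i)\le M^3Y_i^2$. If $v$ is the total variation of $f$, then
\begin{equation}\label{eq:bv}
\int(f-\hat f)^2\le\int|f-\hat f|\le v/n\le vM/C.
\end{equation}

We first determine $N$. Each of the $M-1$ pilot averages is unbiased for its $\E[c\,\phi_\theta(X)]$, with variance at most $M^2\E c^2/n$. They are therefore uniformly consistent. The target is continuous in $\theta\in(0,1)$, so its value at the chosen $\theta$ tends to $\gamma$ in probability. Since $\phi_\theta$ is $M$-Lipschitz, \eqref{eq:bv} and the Cauchy--Schwarz inequality give $\int cw=\gamma+o_p(1)$.

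The pilot has expected cost $n\bar c=o(C)$. Given the pilot, the cost of a second-stage run has mean $\int cw/z$ and second moment at most $M\E c^2/z$. For fixed $t>0$, the first $\lfloor tCz/\gamma\rfloor$ such runs therefore cost $(t+o_p(1))C$, by Chebyshev's inequality. It follows that $N=(1+o_p(1))Cz/\gamma$.

Finally, $w\ge1$ and \eqref{eq:bv} give $\E[Y_i^2\mid\text{pilot}]\le vM/(Cz)$. The sum of $\chi(Y_i)$ over $i\le2Cz/\gamma$ thus has mean $O(M^4)=o(\ell)$. Substituting in \eqref{eq:width} gives $|\hI|=(1+o_p(1))\gamma\ell/C$. \hfill$\Box$

\section{Proofs of results in Sections~\ref{sec:one} and~\ref{sec:coin}}

\noindent\textbf{Proof of Theorem~\ref{thm:one}.}
(a) Let $L\in\cK$ satisfy $d_L\le c/k$, which we may assume holds everywhere. Put $Q=(1-4\eta)L+4\eta\kappa$. Then $D(Q)\le(1-4\eta)C/(k\ell)\le1-3\eta$ for small $\delta$. By Lemma~\ref{lem:change}, $\widehat\mu_L\le m(Q)$ with probability tending to one. Letting $\eta\to0$ and minimizing over $L$ proves the bound.

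For attainment, modify $\pi^*$ to execute a kept plan whose proposal has the largest left endpoint, and to report that endpoint if the plan passes. Repeat the proof of Lemma~\ref{lem:plan} with
\[
\mathcal S=\{L\in\cK:m(L)\le\mu_L^\circ(k)-\epsilon\},
\]
taking $\theta=1$, $g_i'=1$ and $b'=-2$. This set is convex and compact, and each of its members violates $d_L\le c/k$ on a set of positive measure. The proof therefore gives a feasible plan with $F(L)<b$ on $\mathcal S$. Its left endpoint is at least $\mu_L^\circ(k)-\epsilon$. Lemma~\ref{lem:select} completes the argument.

(b) For $\mathbf B$, we have $L\in\cK$ exactly when $L_u\in\mathbf B$ for almost every $u$. The constraints thus separate over $u$. The set of pairs $(u,P)$ that satisfy them is Borel, with compact sections that are nonempty for almost every $u$. On such a set, a continuous objective has a Borel minimizing selection \cite{BP}. This selection attains the stated integral.

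(c) By \eqref{eq:atom}, the possible output laws $\bar L$ are the members of $\mathbf P$ of the form $\E[e^{-c/k}\Delta_X]+\xi$, where $\xi$ is a positive measure of mass $\alpha_k$. For $\mathbf B$, the smallest value of $\int x\,d\xi$ is $0$. For $\mathbf H$, the constraint is $\int|x|^p\,d\xi\le\beta_k$. H\"older's inequality then gives the smallest value $-\alpha_k^{1-1/p}\beta_k^{1/p}$, which a point mass attains. \hfill$\Box$

\medskip\noindent\textbf{Proof of Proposition~\ref{prop:coin}.}
The KL divergence from the fair coin to a coin with mean $q$ is $-\frac12\log(4q(1-q))$. This gives $W_{\rm iid}$.

Put $r=1/k$ and $\psi(\theta)=e^{-r/\theta}+e^{-r/(1-\theta)}$. By \eqref{eq:WB}, $W(k)=1-\frac12\sup_\theta\psi(\theta)$. By symmetry it suffices to consider $\theta\le1/2$. With $t=\log((1-\theta)/\theta)$, the derivative $\psi'(\theta)$ has the sign of $t-r\sinh t$. The ratio $\sinh(t)/t$ increases to infinity on $t>0$. So as $\theta$ runs over $(0,1/2]$, the function $\psi$ first decreases and then possibly increases. Its supremum is $\max\{e^{-r},2e^{-2r}\}$, and the second term is at least the first exactly when $r\le\log2$. \hfill$\Box$

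\end{document}
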